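# When Rankings Determine Label Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A label distribution says how much each label describes an instance, whereas a multi-label ranking only orders the labels. Lu and Jia proposed predicting the former from the latter with conditional Dirichlet mixtures, but their error bound does not decrease as data accumulate. We determine when the error can be driven to zero in this model. On the one hand, for a single Dirichlet component, rankings of three labels always determine the mean label distribution. They yield the same $1/n$ squared error rate as numerical annotation. On the other hand, for $K$ components and rankings of $r\ge3$ out of $m$ labels, the mean label distribution is almost always determined if and only if $K(m+1)$ is smaller than the number of permutations moving at most $r$ labels. For complete rankings the condition is $K(m+1)<m!$, and the entire mixture is then determined too. The main tool is an analogue of Hölder's theorem on the gamma function: the basic ordering probabilities of a Dirichlet vector and all their derivatives are algebraically independent.

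## 1 Introduction

Several labels often describe one instance to different degrees. LDL (label distribution learning) [1] predicts these degrees as a probability vector, but needs expensive numerical annotations. LE (label enhancement) [2] reconstructs the degrees from cheaper annotations. Lu and Jia [3] observed that LE has no guarantee of convergence to the true label distribution. They proposed asking experts to rank the relevant labels, and bounded the resulting EAE (expected approximation error) by $1/5$. They also built a predictor, DRAM, from conditional Dirichlet mixtures.

This leaves the convergence question open. The EAE concerns one annotation and does not shrink with the sample size. With $m$ relevant labels, every degree imputed by DRAM is at least $(m+1)^{-2}$, so its training targets remain biased whenever a true mean degree is smaller. There is also an apparent obstacle to any method: increasing transformations do not change a ranking, so rankings seem to carry no information about magnitudes.

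We show that, within the model of DRAM, the frequencies of rankings do carry this information.

On the one hand, a single Dirichlet component is recovered together with its concentration, unless it is symmetric. Its mean is recovered without exception, and is a Lipschitz function of the ranking probabilities on compact parameter sets (Theorem 1).

On the other hand, we find the exact trade-off between the length of the rankings and the number of components that can be resolved (Theorem 3). Below the threshold, almost every mixture is determined. At or above it, even the mean label distribution is undetermined on a set of positive measure. The proof rests on a differential independence theorem for ordering probabilities (Theorem 2). Finally, we give a predictor that converges to the true mean label distribution from one ranking per instance.

## 2 Theoretical analysis

### 2.1 Preliminary

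A multi-label ranking reveals the set of relevant labels, so we condition on this set and call it $[m]$. Write $\mathbb R_+=(0,\infty)$.

**Assumption 1** *Given the features $x$, the expert's label distribution $d$ is drawn from $\sum_{k=1}^K w_k\,\mathrm{Dir}(\alpha^k)$, where $w_k>0$, $\sum_kw_k=1$ and $\alpha^k\in\mathbb R_+^m$. The parameter $\theta=(w_k,\alpha^k)_{k\le K}$ is a measurable function of $x$.*

**Assumption 2** *The expert receives a uniformly random set $A$ of $r$ labels, independent of $(x,d)$, and reports the order of $(d_i)_{i\in A}$.*

Assumption 1 is the predictive model of [3], and $r=m$ is its annotation form. As in [3], the prediction target is the mean label distribution
$$\bar d(\theta)=\sum_k w_k\,\mu(\alpha^k),\qquad \mu(\alpha)=\alpha\Big/\sum_i\alpha_i .$$
A $\mathrm{Dir}(\alpha)$ vector is obtained by normalizing independent variables $X_i\sim\mathrm{Gamma}(\alpha_i,1)$, so it has the same ranking as $(X_i)$.

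**Definition 1** *Two $K$-component mixtures are equivalent if they induce the same ranking law on every set of $r$ labels. A mixture is identified if every equivalent mixture is a reordering of its components. Its label distribution is identified if every equivalent mixture has the same $\bar d$.*

Components may repeat, so competitors with fewer than $K$ components are included. "Almost every" refers to Lebesgue measure.

### 2.2 Theoretical results

Let $\Delta(\alpha,\beta)$ be the largest total variation distance between the ranking laws of $\mathrm{Dir}(\alpha)$ and $\mathrm{Dir}(\beta)$ on a set of three labels.

**Theorem 1** *Let $m\ge3$. If $\Delta(\alpha,\beta)=0$, then either $\alpha=\beta$ or both are multiples of $(1,\dots,1)$. For every compact $\mathcal A\subset\mathbb R_+^m$ there is a constant $C$ such that*
$$\|\mu(\alpha)-\mu(\beta)\|\le C\,\Delta(\alpha,\beta)\qquad(\alpha,\beta\in\mathcal A).$$

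The mechanism is a monotonicity property. Fix the probabilities with which the weakest label beats each other label. Its chance of beating two of them at once then decreases as the concentration grows.

Mixtures require suitable coordinates. A *cycle* always has length at least two, and is written $c=(i_0,\dots,i_k)$ with its largest label first. Define
$$y_c(\alpha)=\Pr(X_{i_0}<X_{i_1}<\dots<X_{i_k}).$$

**Theorem 2** *The functions $\alpha_1,\dots,\alpha_m$ and $\partial^\nu y_c$, where $c$ ranges over all cycles and $\nu$ over all multi-indices supported on the labels of $c$ (including $\nu=0$), are algebraically independent over $\mathbb R$.*

Let $\mathcal C$ be the set of permutations of $[m]$ that move at most $r$ labels. With $D_j$ the number of derangements of $j$ objects,
$$N=N_{m,r}=|\mathcal C|=\sum_{j=0}^r\binom mjD_j,\qquad N_{m,m}=m!.$$
For $\pi\in\mathcal C$, let $P_\pi$ be the product of $y_c$ over the cycles of $\pi$, with $P_{\rm id}=1$. Put $P=(P_\pi)_{\pi\in\mathcal C}$ and $\Phi(\theta)=\sum_kw_kP(\alpha^k)$.

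**Lemma 1** *The vector $\Phi(\theta)$ and the collection of ranking laws on sets of $r$ labels are fixed linear functions of each other.*

Our main result is the following.

**Theorem 3** *For $3\le r\le m$ and $K\ge1$, the following are equivalent:*

1. *$K(m+1)<N_{m,r}$.*
2. *Almost every $K$-component mixture is identified.*
3. *The label distribution of almost every $K$-component mixture is identified.*

*If $K(m+1)>N_{m,r}$, the label distribution of almost every mixture is not identified.*

Table 1: The largest $K$ for which rankings almost always determine the label distribution.

| | $m=4$ | $m=5$ | $m=6$ | $m=7$ | $m=8$ | $m=9$ |
|---|---|---|---|---|---|---|
| $r=3$ | 2 | 5 | 7 | 11 | 15 | 20 |
| $r=4$ | 4 | 12 | 27 | 50 | 85 | 133 |
| $r=m$ | 4 | 19 | 102 | 629 | 4479 | 36287 |

The experiments of [3] use $K=3$. For this choice, complete rankings suffice exactly when $m\ge4$, and rankings of triples suffice exactly when $m\ge5$.

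## 3 Algorithms

Suppose that $\theta(x)$ lies in a known compact set $\Theta$ of $K$-component parameters.

**Algorithm 1**

1. Encode each ranking as a vector $\xi\in\mathbb R^N$. If $A$ contains the labels moved by $\pi$ and the ranking orders every cycle of $\pi$ as written, set $\xi_\pi=1/\Pr(\operatorname{supp}\pi\subseteq A)$. Otherwise set $\xi_\pi=0$.
2. Regress $\xi$ on $x$ to obtain an estimate $\hat\Phi(x)$ of $\mathbb E[\xi\mid x]=\Phi(\theta(x))$.
3. Choose $\hat\theta\in\Theta$ minimizing $\|\Phi(\hat\theta)-\hat\Phi(x)\|$, and output $\hat d(x)=\bar d(\hat\theta)$.

**Corollary 1** *Let $r\ge3$ and $K(m+1)<N$. There is a null set $\mathcal N$ such that, whenever $\theta(x)\notin\mathcal N$,*
$$\|\hat d(x)-\bar d(\theta(x))\|\le C(\theta(x))\,\|\hat\Phi(x)-\Phi(\theta(x))\|$$
*with a finite constant $C(\theta(x))$. For $K=1$, the set $\mathcal N$ is empty and $C$ depends only on $\Theta$. Consequently:*

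- *Averaging $n$ independent rankings of such an instance gives mean squared error $O(1/n)$.*
- *For i.i.d. instances in a Euclidean space with $\theta(x)\notin\mathcal N$ almost surely, one ranking per instance and nearest-neighbour regression give $\mathbb E\|\hat d(x)-\bar d(\theta(x))\|^2\to0$.*

The condition on $\mathcal N$ holds for almost every choice of coefficients in the linear model DRAM-LN of [3], under any feature distribution. Indeed, for each $x$ the map from the intercepts to $\theta(x)$ is a submersion, and Fubini's theorem applies.

## 4 Related work

Our work is closest to the study of cheap annotations for LDL, which includes rankings [3], rankings with ties [4] and ternary labels [5]. Nguyen and Gupta [6] study the identifiability of Dirichlet mixtures when $d$ itself is observed. We know of no earlier result identifying Dirichlet parameters from rankings.

A second line concerns mixtures of ranking models. Zhao, Piech and Xia [7] prove generic identifiability of Plackett–Luce mixtures for $m\ge6$ and $K\le\lfloor(m-2)/2\rfloor!$. Zhang et al. [8] treat two components using polynomial systems. Dirichlet ranking probabilities are transcendental, and our target is a numerical vector behind the rankings.

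Several ingredients come from earlier work.

- The coordinates $y_c$ are the multilinear case of Radford's Lyndon basis [9], and the derangement count for ranking marginals appears in [10]. Turvey [11] studies the dimension of the set of ranking laws of arbitrary independent variables.
- Henery [12] expresses gamma ordering probabilities through negative binomial sums. Our convexity argument is in the tradition of van Zwet [13].
- The proof of Theorem 2 uses the difference-algebra method of Hölder [14], Karr [15], and Hardouin and Singer [16].
- Lemma 5 adapts the weak-defectivity criterion of Chiantini and Ciliberto [17] to real analytic families.

## 5 Limitations and conclusion

**Limitations.** 1) The results assume that the Dirichlet mixture model is correct and that $K$ is bounded. Theorem 3 shows that a bound is necessary. 2) Ties and the perceptual margin of [3] are not modelled, and $r=2$ is not covered. 3) The constants are not explicit and may be large. We give no running-time bound for the last step of Algorithm 1, and we report no experiments.

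**Conclusion.** In conditional Dirichlet mixtures, ordinal annotations can determine numerical description degrees. Triples always suffice for one component. In general, rankings of $r\ge3$ labels suffice for almost every mixture exactly when $K(m+1)<N_{m,r}$.

## A Appendix

### A.1 Proof of Theorem 1

Let $g_a(s)=e^{as-e^s}/\Gamma(a)$ and $G_a$ be the density and distribution function of the logarithm of a $\mathrm{Gamma}(a,1)$ variable. Put $\psi=\Gamma'/\Gamma$ and $v=-\partial_aG_a/g_a$. Then
$$(vg_a)'=(\psi(a)-s)\,g_a,\tag{1}$$
and $vg_a$ vanishes at $\pm\infty$. Hence $v>0$. Also $v(s)=O(1+|s|)$ locally uniformly in $a$, which justifies the differentiations below.

**Step 1: $v$ is strictly convex.** For an affine function $\ell$, the function $(v-\ell)g_a$ vanishes at $\pm\infty$ and has derivative
$$\big[\psi(a)-s-\ell'-a\ell(s)+\ell(s)e^s\big]g_a .$$
If $\ell=0$, the bracket has one zero. Otherwise its second derivative $(\ell+2\ell')e^s$ has at most one zero, so the bracket has at most three. By Rolle's theorem, $v-\ell$ has at most two zeros.

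Thus the second divided difference of $v$ never vanishes, and $v$ is strictly convex or strictly concave. A positive function on $\mathbb R$ cannot be strictly concave.

**Step 2: a positive quantity.** Let $L$ have density $g_b$, and put $U=G_a(L)$. Since $\operatorname{Cov}(L,U)>0$, there is a unique affine $\ell$ for which $R_{a,b}=v-\ell$ satisfies
$$\mathbb E\,R_{a,b}(L)=\mathbb E\,[R_{a,b}(L)\,U]=0 .$$
These conditions force at least two sign changes, so by convexity $R_{a,b}$ has sign pattern $(+,-,+)$. Let $\varphi$ be continuous and strictly convex on $[0,1]$. Subtracting its chord through the two corresponding values of $U$ gives a function with the same sign pattern. Therefore
$$\mathbb E\,[R_{a,b}(L)\,\varphi(U)]>0.\tag{2}$$

**Step 3: varying the concentration.** The number $\mathbb EU$ is the probability that a $\mathrm{Gamma}(b,1)$ variable exceeds an independent $\mathrm{Gamma}(a,1)$ variable. It increases from $0$ to 1 with $b$, with derivative $\operatorname{Cov}(L,U)>0$. Hence
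$$t=\alpha_1,\qquad p_j=\Pr(X_1<X_j)-\tfrac12\quad(j\ge2)$$
are smooth global coordinates, with range $\mathbb R_+\times(-\frac12,\frac12)^{m-1}$.

Vary $a$, and let $b=b(a)$ keep $\mathbb EU$ fixed. For $\varphi\in C^1[0,1]$, integration by parts and (1) give
$$\frac{d}{da}\mathbb E\varphi(U)=\mathbb E\Big[\varphi(U)\big((b-a)v(L)+\psi(a)-L+b'(a)(L-\psi(b))\big)\Big].$$
This vanishes for $\varphi=1$ and for $\varphi(u)=u$. By the uniqueness in Step 2, the inner factor equals $(b-a)R_{a,b}(L)$.

Put $L_j=\log X_j$ and $U_j=G_{\alpha_1}(L_j)$. Let $B_j$ be the distribution function of $U_j$, and let $\varphi_j(u)=\int_0^uB_j$, which is strictly convex. The probability that label 1 beats both 2 and 3 is
$$W=\int_0^1B_2B_3=\varphi_3(1)-\mathbb E\varphi_3(U_2).$$
Differentiating each factor in turn, with $p$ fixed, gives
$$-\partial_tW=(\alpha_2-\alpha_1)\,\mathbb E[R_{\alpha_1,\alpha_2}(L_2)\varphi_3(U_2)]+(\alpha_3-\alpha_1)\,\mathbb E[R_{\alpha_1,\alpha_3}(L_3)\varphi_2(U_3)].\tag{3}$$
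Both expectations are continuous in $\alpha$. By (2), they are positive everywhere, including where parameters coincide.

**Step 4: stability.** Choose a compact box in the coordinates $(t,p)$, symmetric in $p$, that contains all relabelings of $\mathcal A$. Relabel so that $\alpha_1$ is the smallest entry of $\alpha$ and $\alpha_2$ the largest. Write $\alpha=(t,p)$, $\beta=(t',p')$ and $\Delta=\Delta(\alpha,\beta)$.

Then $p\ge0$, $p_2=\|p\|_\infty$ and $\|p-p'\|_\infty\le\Delta$. Since $W$ is Lipschitz on the box, $|W(t,p)-W(t',p)|\le C\Delta$. Along the segment from $(t,p)$ to $(t',p)$ we have $\alpha_3\ge\alpha_1$ and $\alpha_2-\alpha_1\ge cp_2$, with $c>0$ depending only on the box. So (3) gives
$$\|p\|_\infty\,|t-t'|\le C\Delta.$$
Since $\mu(t,0)$ does not depend on $t$, we have $\|\partial_t\mu\|\le C\|p\|_\infty$. Hence $\|\mu(\alpha)-\mu(\beta)\|\le C\Delta$. If $\Delta=0$, then $p=p'$, and either $t=t'$ or $p=0$. ∎

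### A.2 Proof of Theorem 2

We use induction on $m$, the case $m=1$ being trivial. Write $a=\alpha_m$. Fix $b=(\alpha_1,\dots,\alpha_{m-1})$ such that $1,b_1,\dots,b_{m-1}$ are linearly independent over $\mathbb Q$.

It suffices to show that $a$ and the functions $\partial^\nu y_c$ with $m\in c$ are algebraically independent as functions of $a$. Indeed, the coefficients of any polynomial relation then vanish on a dense set of $b$. They therefore vanish identically, and the induction hypothesis applies.

**Step 1: nested sums.** For $S\subseteq[m-1]$, put $b_S=\sum_{j\in S}b_j$ and $\rho_S=|S|+1$. The numbers $b_S$ are distinct modulo $\mathbb Z$. For an edge $e:S\to S'=S\cup\{j\}$ of the Boolean lattice, define
$$h_e(s,s')=\frac{\rho_S^{\,s}\,\Gamma(s')}{\rho_{S'}^{\,s'}\,\Gamma(s+1)\,\Gamma(s'-s)},\qquad\text{evaluated at } s=a+b_S,\ s'=a+b_{S'}.$$
For a word $w$ of distinct labels in $[m-1]\setminus S$, let
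$$y_{S,w}(a)=\Pr(Z/\rho_S<X_{w_1}<X_{w_2}<\cdots),$$
where $Z\sim\mathrm{Gamma}(a+b_S,1)$ is independent of the $X_j$. Set $y_{S,\emptyset}=1$.

The gamma distribution functions of shapes $s$ and $s+1$ differ by $x^se^{-x}/\Gamma(s+1)$. Conditioning on $X_j$ therefore gives
$$y_{S,jw}(a)-y_{S,jw}(a+1)=h_e\,y_{S',w}(a).$$
Moreover $y_{S,jw}(a)\to0$ as $a\to\infty$. For $c=(m,j_1,\dots,j_k)$, put $s_l=a+b_{j_1}+\dots+b_{j_l}$, and let $e_1,\dots,e_k$ be the corresponding edges starting from $\emptyset$. Then
$$y_c=\sum_{0\le n_1\le\dots\le n_k}\ \prod_{l=1}^kh_{e_l}(s_{l-1}+n_l,\ s_l+n_l).\tag{4}$$
By Stirling's formula each factor decays geometrically, locally uniformly in complex parameters. So $y_c$ is analytic, and (4) may be differentiated term by term.

**Step 2: a criterion for simplicity.** Let $\tau$ be an automorphism of a ring $R$, and put $\nabla=1-\tau$. Call $R$ *simple* if its only $\tau$-stable ideals are $0$ and $R$. We use the following fact.

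(S) *Let $R$ be simple, and adjoin indeterminates $Y$ with $\nabla Y\in R$. If every $\tau$-invariant of $R[Y]$ lies in $R$, then $R[Y]$ is simple.*

It is enough to adjoin one variable. Let $n$ be the least degree in a nonzero stable ideal. The leading coefficients in degree $n$, together with $0$, form a nonzero stable ideal of $R$. So the ideal contains a monic $F$ of degree $n$. Then $\nabla F$ has lower degree and must vanish, whence $F=1$.

**Step 3: the base ring.** Introduce indeterminates $\Psi_{S,l}$ for $l\ge0$, and $H_S$. They stand for $\psi^{(l)}(a+b_S)$ and $\Gamma(a+b_S)\rho_S^{-(a+b_S)}$. Put $R_1=\mathbb R(a)[\Psi]$ and $R_2=R_1[H^{\pm1}]$, with
$$\tau a=a+1,\qquad\tau\Psi_{S,l}=\Psi_{S,l}+\frac{(-1)^l\,l!}{(a+b_S)^{l+1}},\qquad\tau H_S=\frac{a+b_S}{\rho_S}H_S .$$
We claim that both rings are simple, with invariants $\mathbb R$.

Suppose that $R_1$ has an invariant of positive degree in $\Psi$, and take one of least degree. Its partial derivatives in $\Psi$ are invariants of degree zero, hence real constants. So it equals $\sum c_{S,l}\Psi_{S,l}+g$ with $g\in\mathbb R(a)$ and $c\neq0$. Then $\nabla g$ has exactly one pole in some class modulo $\mathbb Z$. This is impossible, because the rightmost and leftmost poles of $g$ in that class produce two poles of $\nabla g$. By (S), the claim holds for $R_1$.

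Next, let $\chi\in\mathbb R(a)^\times$ have nonzero total order (zeros minus poles) on some class modulo $\mathbb Z$. A quotient $g/\tau g$ has total order zero on every class, so $g-\chi\tau g\ne0$ for $g\ne0$. Consequently:

(D) *For $0\neq F\in R_1$, the polynomial $F-\chi\tau F$ is nonzero and has the same degree as $F$. Its top coefficients are $g-\chi\tau g$, where $g$ runs over the top coefficients of $F$.*

The automorphism $\tau$ multiplies each nontrivial monomial in the $H_S$ by such a $\chi$. So the invariants of $R_2$ are real.

In a nonzero stable ideal of $R_2$, take a nonzero element $F$ with the fewest $H$-monomials. After multiplying by a unit and using the simplicity of $R_1$, we may assume that the monomial $1$ has coefficient $1$. Then $\nabla F$ has fewer monomials, so it vanishes, and $F=1$. This proves the claim.

**Step 4: nothing telescopes.** An *arrow* is a pair $\gamma=(e,\kappa)$ with $e$ an edge and $\kappa\in\mathbb Z_{\ge0}^2$. Put $h_\gamma=\partial_s^{\kappa_1}\partial_{s'}^{\kappa_2}h_e$. These functions are represented in $R_2$ as follows. We have $h_e=H_{S'}/(sH_S\Gamma(b_j))$, and $h_\gamma/h_e$ is an element of $R_1$ with top-degree part $(-\Psi_{S,0})^{\kappa_1}\Psi_{S',0}^{\kappa_2}$.

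We claim that no nontrivial real combination of the $h_\gamma$ lies in $\nabla R_2$. Distinct edges have distinct $H$-monomials, so it suffices to treat one edge. A counterexample would give
$$q=F-\chi\tau F,\qquad \chi=\omega\,\frac{s+b_j}{s+1},\qquad \omega=\frac{\rho_S}{\rho_{S'}}\ne1,$$
where $F\in R_1$ and the top-degree part of $q$ is nonzero with real coefficients. By (D), some rational function $g$ satisfies $g-\chi\tau g=1$. Writing $g=s\,x(s)$, we obtain
$$s\,x(s)-\omega(s+b_j)\,x(s+1)=1 .$$
If $x$ has poles in some class modulo $\mathbb Z$, the rightmost must be $0$ and the leftmost must be $1-b_j$. This contradicts $b_j\notin\mathbb Z$. So $x$ is a nonzero polynomial. The left side then has degree $\deg x+1$, which is again a contradiction.

**Step 5: path sums are independent.** A *path* is a sequence of arrows whose edges are consecutive. Adjoin an indeterminate $Y_p$ for each nonempty path $p$, set $Y_\emptyset=1$, and define
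$$\nabla Y_{\gamma p}=h_\gamma Y_p .$$
Call the resulting ring $R_3$.

For a nonempty path $q$, let $\delta_q$ be the $R_2$-linear derivation that sends $Y_{pq}$ to $Y_p$ and kills the variables whose paths do not end in $q$. Checking on generators shows that $\delta_q$ commutes with $\tau$. Since the lattice has no directed cycle, $[\delta_\gamma,\delta_q]=\delta_{\gamma q}$ whenever $\gamma q$ is a path.

An element $F$ killed by all $\delta_\gamma$ is therefore killed by all $\delta_q$. Such an $F$ lies in $R_2$: otherwise a longest path $q$ occurring in it would give $\delta_qF=\partial F/\partial Y_q\ne0$.

Give $Y_p$ weight equal to the length of $p$. Suppose that $F\notin R_2$ is an invariant of least weight. Each $\delta_\gamma F$ is an invariant of smaller weight, hence a real number $c_\gamma$. Thus $F-\sum c_\gamma Y_\gamma\in R_2$ with $c\ne0$. Applying $\nabla$ contradicts Step 4.

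So the invariants of $R_3$ are real. Applying (S) once for each path length shows that $R_3$ is simple.

Now evaluate $\Psi$ and $H$ at the functions they stand for, and define
$$Y_{\gamma p}(a)=\sum_{n\ge0}h_\gamma(a+n)Y_p(a+n).$$
This maps $R_3$ to the meromorphic functions on $\operatorname{Re}a>0$ and commutes with $\tau$. The kernel is a proper stable ideal, so it is zero. Hence the functions $Y_p$ are algebraically independent over $\mathbb R(a)$.

**Step 6: derivatives.** By (4) and the Leibniz rule, $\partial_{s_0}^{\nu_0}\cdots\partial_{s_k}^{\nu_k}y_c$ is a nonzero linear combination of the $Y_p$. The paths that occur have edges $e_1,\dots,e_k$, and their indices satisfy
$$\kappa^1_1=\nu_0,\qquad\kappa^l_2+\kappa^{l+1}_1=\nu_l\quad(0<l<k),\qquad\kappa^k_2=\nu_k .$$
Each such path determines $(c,\nu)$. Different derivatives thus involve disjoint sets of variables $Y_p$, and are algebraically independent over $\mathbb R(a)$.

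Finally, $(s_0,\dots,s_k)$ and $(\alpha_i)_{i\in c}$ differ by an invertible linear map. Their derivatives of each order are therefore related by an invertible linear map as well. ∎

### A.3 Proof of Lemma 1

Fix a set $A$ of $r$ labels, and let $\pi$ be supported in $A$. By independence of the $X_i$, the function $P_\pi$ is the probability that the ranking of $A$ orders each cycle of $\pi$ as written. These $r!$ functions are thus obtained from the $r!$ ranking probabilities by a fixed square matrix. They are linearly independent by Theorem 2, so the matrix is invertible. The relation passes to mixtures by linearity. ∎

### A.4 Proof of Theorem 3

We drop the constraint $\sum w_k=1$. This is harmless, because $\Phi$ and $\bar d$ are homogeneous in $w$ and $\Phi_{\rm id}=\sum w_k$. The parameter space now has dimension $K(m+1)$.

Call $(\alpha^1,\dots,\alpha^K)$ *generic* if the values of the functions of Theorem 2 at these points are jointly algebraically independent over $\mathbb Q$. By Theorem 2, this excludes the zero sets of countably many nonzero analytic functions. So almost every tuple is generic.

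For a generic tuple, put $y^k_c=y_c(\alpha^k)$, and $u^k_{i,c}=\partial_iy_c(\alpha^k)$ for $i\in c$. Let $\mathbb F$ be the field generated over $\mathbb Q$ by these numbers and the $\alpha_i^k$. We treat its generators as indeterminates.

Let $J$ be the $K(m+1)\times N$ matrix whose row $(k,0)$ is $P(\alpha^k)$ and whose row $(k,i)$ is $\partial_iP(\alpha^k)$. Its rows span the image of $d\Phi$. For a vector $\lambda$, regard $F_\lambda=\sum\lambda_\pi P_\pi$ as a polynomial in the $y_c$. Then
$$(J\lambda)_{k,i}=\sum_{c\ni i}u^k_{i,c}\,\frac{\partial F_\lambda}{\partial y_c}(y^k)\qquad(i\ge1).\tag{5}$$

Suppose that $z^\top J=0$ and that $J\lambda$ does not involve the $u$'s, with $z$ and $\lambda$ over $\mathbb F$. Differentiating $J\lambda$ with respect to $u^k_{i,c}$ and multiplying by $z^\top$ gives
$$z_{k,i}\,\frac{\partial F_\lambda}{\partial y_c}(y^k)=0\qquad(i\in c).\tag{6}$$
The same holds for submatrices of $J$. We also use the standard fact that a matrix of distinct monomials, evaluated at independent generic points, has maximal rank.

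#### Four lemmas

**Lemma 2** *Let $m\ge4$. Let $Z\subset\mathcal C$ have size $\zeta\le m+1$, and suppose that $K(m+1)+\zeta\le N$. At a generic tuple, the rows of $J$ are independent even after the columns in $Z$ are deleted. Hence vectors in $\ker J$ take arbitrary prescribed values on $Z$.*

*Proof.* We may take $K=\lfloor(N-\zeta)/(m+1)\rfloor$. We begin with two counts, using
$$N\ge N_{m,3}=(m+1)(2m^2-5m+6)/6.\tag{7}$$

*First count.* Each variable $y_c$ occurs in at most $K_0=N_{m-2,r-2}$ monomials. We show that $N\ge(K_0+1)(m+1)$, which gives $K\ge K_0$.

- For $r=3$ we have $K_0=1$, and (7) suffices.
- For $m=r=4$ we have $K_0=2$ and $N=24$.
- Otherwise $m\ge5$ and $K_0\ge2$. We have $\binom j2D_{j-2}\le D_j$: this is immediate for $j=2,3$, and follows for larger $j$ from $i!/3\le D_i\le i!/2$ for $i\ge2$. Therefore
$$N\ge\sum_{j=2}^r\binom mj\binom j2D_{j-2}=\binom m2K_0\ge\tfrac32(m+1)K_0\ge(m+1)(K_0+1).$$

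*Second count.* For $I\subseteq[m]$ of size $s\ge1$, let $n(I)$ be the number of undeleted columns that move a label of $I$. We show that $n(I)\ge Ks$. The set $\mathcal C$ is invariant under relabeling, and each nonidentity permutation moves at least two labels. Averaging over all sets of size $s$ gives
$$n(I)-Ks\ge(N-1)\Big(1-\frac{(m-s)(m-s-1)}{m(m-1)}\Big)-\zeta-Ks .$$
The right side is concave in $s$. At $s=m$ it is at least $K-1\ge0$. At $s=1$, by (7), it is at least
$$\frac{2(N-1)}m-\frac N{m+1}-m\ \ge\ \frac{(2m+1)(m-4)}6\ \ge\ 0 .$$

*Independence.* Let $J_I$ consist of the undeleted columns and the rows $(k,i)$ with $i\in I\cup\{0\}$. The rows of $J_\emptyset$ are independent. Suppose that $I$ is minimal such that the rows of $J_I$ are dependent.

By minimality, a dependence involves some row $(k,i)$ for each $i\in I$. Permuting the components is an automorphism of $\mathbb F$, so every row $(k,i)$ with $i\in I$ occurs in some dependence.

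Let $J_I\lambda=0$. By (6), $\partial F_\lambda/\partial y_c$ vanishes at $y^1,\dots,y^K$ whenever $c$ meets $I$. It has at most $K_0\le K$ monomials, so it is zero. Thus $\lambda$ is supported on the $N-\zeta-n(I)$ columns that fix $I$ pointwise. On those columns the rows $(k,0)$ have maximal rank. Therefore
$$\operatorname{rank}J_I\ge\min\{N-\zeta,\ n(I)+K\}\ge K(|I|+1),$$
which contradicts the dependence. ∎

**Lemma 3** *Take a generic tuple and $\lambda\in\mathbb F^N$. Suppose that for all $k$ and $i$ there is a cycle $c\ni i$ with $(\partial F_\lambda/\partial y_c)(y^k)\ne0$. Then $\lambda\cdot P$ and $\lambda\cdot P-\mu_1$ have nonsingular Hessians at every $\alpha^k$.*

*Proof.* Up to an element of $\mathbb F$, the $(i,j)$ entry of either Hessian is
$$\sum_{c\ni i,j}\frac{\partial F_\lambda}{\partial y_c}(y^k)\,\partial_i\partial_jy_c(\alpha^k).$$
The second derivatives are algebraically independent over $\mathbb F$. Each diagonal entry contains one of them with nonzero coefficient, and that one occurs in no other entry. Their product has a nonzero coefficient in the determinant. ∎

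**Lemma 4** *Let $m\ge3$, and let $B:\mathbb R^m\times\mathbb R^m\to\mathbb R^{m+1}$ be symmetric and bilinear, with coefficients algebraically independent over $\mathbb Q$. There are vectors $v$ and $v'\ne\pm v$, with coordinates algebraic over $\mathbb Q(B)$, such that $B(v,v)=B(v',v')$ and $B(v,\cdot)$ is injective.*

*Proof.* Hopf [18] proved that, for $m\ge3$, every symmetric bilinear map $\mathbb R^m\times\mathbb R^m\to\mathbb R^{m+1}$ vanishes at some pair of nonzero vectors $x,y$. For our $B$ these vectors are linearly independent, since $m+1$ generic quadratic forms in $m$ variables have no common nontrivial zero.

Let $D$ be the dimension of the space of all symmetric bilinear maps $B'$ of this shape. The triples $(x,y,B')$ with $x,y$ independent and $B'(x,y)=0$ form a vector bundle over the pairs $(x,y)$, of total dimension $D+m-1$.

In each fibre, noninjectivity of $B'(x+y,\cdot)$ is a proper algebraic condition. To see this, take $x=e_1$ and $y=e_2$, let $B'(e_1,e_1)$, $B'(e_2,e_2)$ and $B'(e_1,e_j)$ for $j\ge3$ be independent, and let the other values vanish. So the noninjective triples form a set of dimension at most $D+m-2$.

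Project the bundle to $B'$. By Sard's theorem and this dimension count, two properties hold outside a lower-dimensional semialgebraic set defined over $\mathbb Q$:

- the fibre is empty or a manifold of dimension $m-1$;
- its noninjective part has dimension at most $m-2$.

Our $B$ lies outside that set, and its fibre is nonempty. Choose $(x,y)$ in the injective part, and put $v=x+y$ and $v'=x-y$. Tarski's transfer principle then gives a solution in the real closure of $\mathbb Q(B)$. ∎

**Lemma 5** *Let $E$ be $P$ or $(P,\mu_1)$, and put $\Phi_E(\theta)=\sum w_kE(\alpha^k)$. Suppose that at almost every tuple:*

- *the vectors $E(\alpha^k)$ and $\partial_iE(\alpha^k)$ are linearly independent;*
- *for some $\lambda$ orthogonal to all of them, $\lambda\cdot E$ has a nonsingular Hessian at each $\alpha^k$.*

*Then, for almost every $\theta$, the fibre of $\Phi_E$ through $\theta$ consists of the reorderings of $\theta$.*

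*Proof.* Let $\mathcal O$ be the set of parameters where both conditions hold and no $\alpha^k$ is a multiple of $(1,\dots,1)$. It is open and has full measure, and $\Phi_E$ is an immersion on it. The image of its complement has zero $K(m+1)$-dimensional Hausdorff measure, so the preimage of that image in $\mathcal O$ is null. We therefore need only consider competitors in $\mathcal O$.

Suppose that the conclusion fails. By a countable covering, there are open sets $V,V'\subset\mathcal O$ such that $\Phi_E$ embeds each of them, no point of $V'$ is a reordering of a point of $V$, and $\Phi_E(\theta)\in\Phi_E(V')$ for a set of $\theta\in V$ of positive measure.

Locally, $\Phi_E(V')$ is the zero set of analytic functions. Near a density point of that set of $\theta$, their compositions with $\Phi_E$ vanish identically. So on a small box there is an analytic map $(w,\alpha)\mapsto(w',\beta)\in V'$ with
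$$\sum_kw_kE(\alpha^k)=\sum_jw_j'E(\beta^j).\tag{8}$$

By differentiation, the images of $d\Phi_E$ at the two points coincide. This common space does not depend on $w$. Choose $\lambda$ orthogonal to it with nonsingular Hessians at the $\beta^j$. As $w$ varies, each $\beta^j$ remains a critical point of $\lambda\cdot E$. Nondegenerate critical points are isolated, so $\beta$ does not depend on $w$.

Differentiating (8) in $w$ now shows that the $E(\alpha^k)$ and the $E(\beta^j)$ span the same space $\Pi$. Write $E(\beta^j)=\sum_kc_{jk}(\alpha)E(\alpha^k)$ and differentiate in $\alpha_i^k$. This gives
$$c_{jk}\,\partial_iE(\alpha^k)\in\Pi+\operatorname{span}\{\partial_lE(\beta^j):l\in[m]\}.$$
The $Km$ vectors $\partial_iE(\alpha^k)$ are independent modulo $\Pi$. Hence, for each $j$, only one $c_{jk}$ is nonzero, and it equals $1$ because $P_{\rm id}=1$.

Lemma 1 and Theorem 1 give $\beta^j=\alpha^k$. By independence in (8), $(w',\beta)$ is a reordering of $(w,\alpha)$, a contradiction. ∎

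#### The case $K(m+1)<N$

If $m=3$, then $K=1$ and Theorem 1 applies.

Let $m\ge4$. By Lemma 2, $J$ has independent rows, and no coordinate vanishes identically on $\ker J$. Since $\mathbb F$ is infinite, some $\lambda\in\ker J\cap\mathbb F^N$ has $\lambda_c\ne0$ for every $r$-cycle $c$. For such a cycle, $\partial F_\lambda/\partial y_c=\lambda_c$. Lemmas 3 and 5 give statement 2, which implies statement 3.

#### The case $K(m+1)>N$

Let $g$ be the column with entries $\mu_1(\alpha^k)$ and $\partial_i\mu_1(\alpha^k)$. Since $\partial_i\mu_1$ never vanishes, (5) shows:

(∗) *Every solution $\lambda\in\mathbb F^N$ of $J\lambda=g$ satisfies the hypothesis of Lemma 3.*

If a solution existed, (6) would imply that no dependence among the rows of $J$ involves a row $(k,i)$ with $i\ge1$. This is false in both possible cases. If $K\le N$, the rows $(k,0)$ are independent, while the full set of rows is dependent. If $K>N$, the rows $(k,0)$ span every other row.

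Hence $\operatorname{rank}[J\mid g]=\operatorname{rank}J+1$. At a generic tuple both ranks take their largest possible values over the parameter space, so they are locally constant. By the constant rank theorem, the fibre of $\Phi$ through $\theta$ is locally a manifold on which $\bar d_1$ is not constant.

#### The case $K(m+1)=N$

Here $m\ge4$ and $K\ge3$. By Lemma 2, $J$ is invertible. By (∗) and Lemmas 3 and 5, the pair $(\Phi,\bar d_1)$ determines almost every $\theta$ up to reordering.

It therefore suffices to find a nonempty open set of mixtures that are not identified by $\Phi$. For almost every mixture in that set, the competitor must have a different $\bar d_1$.

**Step 1: a local model.** Take a generic tuple $(\alpha^1,\dots,\alpha^{K-1})$, with matrix $J'$ and field $\mathbb F$. By Lemma 2, $\ker J'$ has dimension $m+1$. Let the rows of $\Lambda$ be a basis of this kernel over $\mathbb F$, and put $f=\Lambda P:\mathbb R_+^m\to\mathbb R^{m+1}$.

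Both $f$ and $df$ vanish at $\alpha^1$. Hence
$$T(v,t)=t^{-2}f(\alpha^1+tv)=B(v,v)+t\,Q(v)+O(t^2)$$
is analytic across $t=0$, where $B$ is symmetric and bilinear and $Q$ is cubic.

A cycle of length $r$ or $r-1$ occurs in no monomial other than its own. Any two labels $i,j$ lie in at least $m+1$ such cycles: there are at least $2m-3$ if $r=3$, and at least $3(m-2)$ if $r\ge4$.

By Lemma 2, the columns of $\Lambda$ indexed by $m+1$ of these cycles form an invertible matrix. So $\partial_i\partial_jf(\alpha^1)$ is an invertible affine function of the corresponding numbers $\partial_i\partial_jy_c(\alpha^1)$, which enter no other second derivative of $f$. Thus the coefficients of $B$ are algebraically independent. In the same way, the entries of $\partial_i^3f(\alpha^1)$ are algebraically independent over the field generated by $B$ and the other third derivatives of $f$ at $\alpha^1$.

Take $v,v'$ from Lemma 4, and choose $i$ with $v_i\ne0$. The vector $Q(v)$ equals $v_i^3\,\partial_i^3f(\alpha^1)/6$ plus a vector algebraic over that field. It therefore lies outside the hyperplane $B(v,\mathbb R^m)$. Hence $T$ is a local diffeomorphism at $(v,0)$, and $T(v,0)=T(v',0)$.

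**Step 2: two regular preimages.** Since $T$ is analytic on a connected domain, its regular points are dense. Choose a regular point with $t\ne0$ near $(v',0)$. Its value is also taken at a regular point near $(v,0)$. After a small perturbation, this second point also has $t\ne0$.

For $t\neq0$, the substitution $(w,\alpha)=(t^{-2},\alpha^1+tv)$ is a local diffeomorphism that identifies only $(v,t)$ with $(-v,-t)$. So the map $(w,\alpha)\mapsto wf(\alpha)$ takes the same value at two distinct regular points $(w,\alpha)$ and $(w',\alpha')$.

Regularity gives $f(\alpha)\ne0$, and hence $\alpha\ne\alpha'$. Both points are close to $\alpha^1$ but different from it, so they differ from every $\alpha^k$.

**Step 3: two mixtures.** Let $\theta_0=(1,\alpha^k)_{k<K}$, and define
$$\Xi_\varepsilon(\eta,w,\alpha)=\frac{\Phi(\theta_0+\varepsilon\eta)-\Phi(\theta_0)}{\varepsilon}+wP(\alpha).$$
This is analytic at $\varepsilon=0$, where $\Xi_0=J'^\top\eta+wP(\alpha)$.

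The map $J'^\top$ is injective, and its image is $\ker\Lambda$. By Step 2, $\Xi_0$ therefore takes the same value at regular points $(0,w,\alpha)$ and $(\eta',w',\alpha')$, for some $\eta'$. By the implicit function theorem, for small $\varepsilon>0$ the map $\Xi_\varepsilon$ takes that value at regular points near each of them.

A point $(\eta,w,\alpha)$ corresponds to the $K$-component mixture formed by $\theta_0+\varepsilon\eta$ and $(\varepsilon w,\alpha)$. We obtain two regular points of $\Phi$ with the same image. For small $\varepsilon$ they are not reorderings of each other. By the inverse function theorem, every mixture near the first has a competitor near the second. This is the required open set, and Theorem 3 is proved. ∎

### A.5 Proof of Corollary 1

Write $\theta=\theta(x)$. The choice of $\hat\theta$ gives $\|\Phi(\hat\theta)-\Phi(\theta)\|\le2\|\hat\Phi(x)-\Phi(\theta)\|$. For $K=1$, the inequality follows from Lemma 1 and Theorem 1.

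For $K\ge2$, let $\mathcal N$ be the set where $\theta$ is not identified or $d\Phi$ is not injective. It is null by Theorem 3 and Lemma 2. For $\theta\notin\mathcal N$, we claim that
$$\|\bar d(\theta')-\bar d(\theta)\|\le C(\theta)\,\|\Phi(\theta')-\Phi(\theta)\|\qquad(\theta'\in\Theta).$$
Near the reorderings of $\theta$, this follows from the injectivity of $d\Phi$. Away from them, $\|\Phi(\theta')-\Phi(\theta)\|$ is bounded below by compactness.

Since $\xi$ is bounded, an average of $n$ independent copies has mean squared error $O(1/n)$.

Finally, Stone's theorem [19] states that $k$-nearest-neighbour regression, with $k\to\infty$, $k/n\to0$ and his rule for ties, is $L^2$-consistent for every distribution of Euclidean features and bounded responses. As $C(\theta(x))$ is almost surely finite, $\hat d(x)-\bar d(\theta(x))\to0$ in probability. This difference is bounded, so it also tends to zero in $L^2$. ∎
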